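# On the Expressive Power of the Flow of a Single Fixed-Size ReLU Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the approximation power of continuous-depth networks whose vector field is time-independent and of fixed size. For each $d$ we construct one divergence-free vector field $F$, realized by a ReLU network with one hidden layer of width $\mathcal O(d)$. Placed between two affine maps and run for time at most $T$, its flow approximates every $C^r$ function on $[0,1]^d$ with uniform error $\mathcal O(T^{-r/d})$. The same field serves all targets, accuracies and orders $r$. The state dimension is $d+1$ when $d\ge4$, which is the least possible even for unrestricted Lipschitz fields. The width is of optimal order, and so is the rate among networks with at most exponentially large coefficients. For density, dimension $d+1$ suffices for every $d\ge2$. The proof runs a reversible program in the return map of the flow and stores the value of the target in the delay of a trajectory.

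## 1 Introduction

Sharing parameters across depth lets a network trade size for running time. Zhang, Lu and Zhao (2023) showed that the trade can be carried to its end. Every $f\in C([0,1]^d)$ is approximated with error $\mathcal O(\omega_f(k^{-1/d}))$ by $\mathcal L_2\circ g^{\circ k}\circ\mathcal L_1$, where $g$ is a ReLU network of fixed size, $\mathcal L_1,\mathcal L_2$ are affine, and $\omega_f$ is the modulus of continuity. They concluded that a differential equation $\dot z=F(z)$, with $F$ a fixed-size ReLU network, should be similarly expressive.

That conclusion does not follow from their theorems. Their argument reads $g$ as an Euler step of length $\delta$ for the field $(g-\mathrm{id})/\delta$. But the flow of this field at time $k\delta$ is independent of $\delta$, so the discretization error does not tend to zero. For $g(z)=-z$, the iterate is $(-1)^kz$ while the flow gives $e^{-2k}z$. There is also a structural obstacle: their construction discards each digit after reading it, whereas a flow is injective.

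We prove the continuous-time statement and find how much time, dimension and width it needs. Let $\sigma(x)=\max\{x,0\}$. Write $\mathcal{NN}\{N,L;\mathbb R^n\to\mathbb R^n\}$ for the maps realized by ReLU networks with at most $L$ hidden layers of at most $N$ neurons. For a Lipschitz field $F$, let $\Phi_F^t$ be the flow of $\dot z=F(z)$, and put
$$\mathcal H(F)=\{\mathcal L_2\circ\Phi_F^t\circ\mathcal L_1:\ t\ge0,\ \ \mathcal L_1:\mathbb R^d\to\mathbb R^n\text{ and }\mathcal L_2:\mathbb R^n\to\mathbb R\text{ affine}\}.$$
Multiplying $F$ by a constant only rescales time, so we measure time with $F$ normalized to be $1$-Lipschitz. Let $\mathcal F^r$ be the set of $f\in C^r([0,1]^d)$ whose partial derivatives of orders $0,\dots,r$ are bounded by $1$.

**Theorem 1.1.** *Given $d\in\mathbb N^+$, set $n=\max\{d+1,5\}$. There is a $1$-Lipschitz divergence-free field*
$$F\in\mathcal{NN}\{C_0d,\,1;\ \mathbb R^n\to\mathbb R^n\},$$
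*where $C_0$ is an absolute constant, with the following property. For any $r\in\mathbb N^+$ and $T\ge1$ there exist $t\in[0,T]$ and affine maps $\mathcal L_1,\mathcal L_2$ such that every $f\in\mathcal F^r$ admits a number $\theta\in[-10,10]$ with*
$$\big|\mathcal L_2\circ\Phi_F^t\big(\mathcal L_1(x)+\theta e_1\big)-f(x)\big|\le C\,T^{-r/d}\qquad\text{for all }x\in[0,1]^d .$$
*The coefficients of $\mathcal L_1,\mathcal L_2$ are bounded by $CT^C$, and $C$ depends only on $d$ and $r$.*

Thus the target enters through a single bias. The case $r=1$ gives the continuous-time counterpart of the theorem of Zhang, Lu and Zhao.

**Corollary 1.2.** *Let $F$ be as in Theorem 1.1. For any $f\in C([0,1]^d)$ and $T\ge1$ there exist $t\in[0,T]$ and affine maps $\mathcal L_1,\mathcal L_2$ such that*
$$\|\mathcal L_2\circ\Phi_F^t\circ\mathcal L_1-f\|_{L^\infty([0,1]^d)}\le C_d\,\omega_f(T^{-1/d}).$$

To see this, extend $f$ to $\mathbb R^d$ by nearest-point projection and mollify it at scale $\delta=T^{-1/d}$. The result $f_\delta$ satisfies $|f-f_\delta|\le\omega_f(\delta)$ and $|\nabla f_\delta|\le C_d\,\omega_f(\delta)/\delta$. Now apply Theorem 1.1 with $r=1$ to a multiple of $f_\delta-f_\delta(0)$.

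If no rate is required, dimension $d+1$ also suffices for $d=2,3$.

**Theorem 1.3.** *For every $d\ge2$ there is a divergence-free $F\in\mathcal{NN}\{C_0d,1;\mathbb R^{d+1}\to\mathbb R^{d+1}\}$ such that $\mathcal H(F)$ is dense in $C([0,1]^d)$ in the uniform norm.*

The next theorem gives the matching lower bounds.

**Theorem 1.4.**

1. *Let $F$ be a Lipschitz field on $\mathbb R^n$. Suppose that $n\le d$, or that $F$ is a ReLU network with fewer than $d$ neurons in its first hidden layer. Then every element of $\mathcal H(F)$ is at uniform distance at least $1/2$ from $\prod_i4x_i(1-x_i)$ on $[0,1]^d$.*
2. *Fix $d,r,n,N,L$ and $A\ge1$. Let $\mathcal A_T$ consist of all $\mathcal L_2\circ\Phi_F^t\circ\mathcal L_1$ for which $0\le t\le T$, the field $F\in\mathcal{NN}\{N,L;\mathbb R^n\to\mathbb R^n\}$ is $1$-Lipschitz, and all coefficients of $F,\mathcal L_1,\mathcal L_2$ are bounded by $e^{AT}$. There is $c>0$ such that*
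$$\sup_{f\in\mathcal F^r}\ \inf_{\phi\in\mathcal A_T}\|f-\phi\|_{L^\infty([0,1]^d)}\ge c\,T^{-r/d}\qquad\text{for all }T\ge1 .$$

Hence, for $d\ge2$, the least state dimension of a uniformly universal flow is exactly $d+1$. It is the same for arbitrary Lipschitz fields chosen anew for each target as for one shallow, volume-preserving field chosen once. Moreover, $\Phi_F^t=\Phi_{tF}^1$. So on the customary time interval $[0,1]$, an autonomous neural ODE with $\mathcal O(d)$ neurons reaches arbitrary accuracy.

Section 2 compares these results with earlier work. Section 3 reduces the constructions to three propositions, and Section 4 lists what remains open. Complete proofs are in the appendices.

## 2 Related Work

### 2.1 Approximation via Dynamical Systems

Continuous-depth networks were put forward by E (2017) and Chen et al. (2018). Their approximation theory mostly relies on time-dependent controls, which supply an unbounded number of parameters (Li et al., 2023; Ruiz-Balet and Zuazua, 2023). Cheng et al. (2026) study the time needed for approximation in that setting.

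Autonomous flows face topological obstructions, which can be removed by adding coordinates (Dupont et al., 2019). One extra coordinate and a linear output suffice for scalar targets if the field is allowed to grow with the accuracy (H. Zhang et al., 2020). Without extra coordinates, Liu et al. (2026) prove that autonomous shallow ReLU flows of data-dependent width interpolate finite data, but that autonomous flows are not uniformly dense. We are not aware of an earlier universal approximation theorem for an autonomous ReLU field of fixed size.

### 2.2 Parameter Sharing in Discrete Time

In the uniform norm, the block of Zhang, Lu and Zhao (2023) has state dimension $3^d(5d+4)-1$ and is chosen according to the target and the accuracy. Abadie et al. (2026) approximate a univariate continuous function by one recurrent network at all accuracies. Liang and Chen (2026) find the sharp Lipschitz rate for several blocks of width $\mathcal O(d)$.

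The closest result to ours is that of Huang et al. (2026). One recurrent ReLU layer of width $d+91$, driven by instructions stored in a single bias, attains the rate $k^{-r/d}$ after $k$ steps. Their estimate holds at every step, and their lower bound needs no restriction on coefficients. We claim neither feature. All these constructions are in discrete time and are free to overwrite registers. Here nothing can be overwritten, and the only coordinate beyond those of the input is the direction of motion.

### 2.3 Discussion from a Computational Perspective

Several ingredients below are borrowed.

- Storing data in the digits of a real number is classical (Siegelmann and Sontag, 1995; Bartlett et al., 1998).
- Realizing reversible machines as area-preserving return maps is due to Moore (1991); see also Cardona et al. (2021). Baeumer and Kresin (2026) simulate Turing machines by autonomous ReLU flows with separate clock coordinates.
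- Computing with occupied registers and then restoring them follows Ben-Or and Cleve (1992).
- Proposition 3.3 is an approximate superposition in the manner of Kolmogorov (1957); compare Song et al. (2025). Its rounding step is a form of sigma-delta quantization (Daubechies and DeVore, 2003).
- Theorem 1.4 uses the standard open-mapping and metric-entropy arguments.

The new points are the exact realization of return maps and return times by one hidden layer, the use of delay as the output, and the avoidance of any logarithmic loss in the minimal dimension.

## 3 Ideas for Proving Theorems 1.1 and 1.3

All relevant trajectories circulate around a closed track in $\mathbb R^{D+1}$. The $D$ coordinates across the track hold the input, and two of them also carry a program in their leading digits. No coordinate is left for the output. We therefore arrange that the trajectory of $x$ finishes its last lap with a small delay, approximately proportional to $f(x)$. At a fixed time this delay appears as a displacement along the track, which an affine map can read.

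**Step 1: Prescribing the effect and duration of a lap.**

Call a function $\rho:\mathbb R\to\mathbb R$ *CPL* if it is continuous and piecewise linear with finitely many pieces. For $D\ge2$ and $i\ne j$, write $y_j\mathrel{+}=\phi(y_i)$ for the map $y\mapsto y+\phi(y_i)e_j$ of $\mathbb R^D$. We call this map a *shear* if $\phi=\rho$, or if $D\ge3$ and $\phi=\pm\rho^2$, where $\rho$ is CPL. Its *size* is the number of pieces of $\rho$.

Let $\mathcal G_D$ be the group generated by the shears, and let $|g|$ be the least total size of a factorization of $g$. This group contains all affine maps of determinant $1$. Conjugation by an invertible coordinatewise affine map preserves the group and preserves sizes.

**Proposition 3.1.** *Let $P,\widetilde P\in\mathcal G_D$ and let $U\subset\mathbb R^D$ be compact. There exist $c>0$ and a divergence-free field $F$ on $\mathbb R^D\times\mathbb R$, realized with one hidden layer of width $\mathcal O(1+|P|+|\widetilde P|)$, such that for all $y\in U$,*
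$$\Phi_F^{\tau(y)}(y,0)=(P(y),0),\qquad\text{where }\ \tau(y)=c+2[\widetilde P(y)]_1+2[P(y)]_1,$$
*and $\Phi_F^s(P(y),0)=(P(y),s)$ for $|s|\le1$.*

Here $[z]_i$ is the $i$-th entry of $z$. The difficulty is that a neuron acts along a whole hyperplane, so a trajectory meets it in unintended places. We use profiles of mean zero, which have no net effect when crossed at constant speed.

**Step 2: Running a program.**

An *instruction* acts on pairs $(y,\lambda)\in\mathbb R^D\times\mathbb R$. It either applies some $g\in\mathcal G_D$ to $y$, or has the form $\lambda\mathrel{+}=\rho(y_i)$ with $\rho$ CPL. Its size is $|g|$ or the number of pieces of $\rho$, respectively. It *avoids* $y_i$ if it neither changes $y_i$ nor depends on it. It is *fast* if it avoids both $y_1$ and $y_2$, and *slow* if it avoids exactly one of them.

A *program* is a finite sequence of instructions. Started from $(\xi,0)$, it is *admissible at $\xi$* if $y$ always stays in $Q=[-10,10]^D$. Its output $\lambda(\xi)$ is the final value of $\lambda$.

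**Proposition 3.2.** *Let $\mathcal I$ be a finite set of fast and slow instructions. There exist $B>1$, $c>0$ and a $1$-Lipschitz divergence-free field $F$ on $\mathbb R^{D+1}$, realized with one hidden layer, with the following property. For each program of $R\ge1$ instructions from $\mathcal I$, of which $p$ are slow, there is $\theta\in[-10,10]$ such that*
$$\Big[\Phi_F^{t}\big(\theta+B^{-R-1}\xi_1,\ B^{-1}\xi_2,\ \xi_3,\dots,\xi_D,\ 0\big)\Big]_{D+1}=-\lambda(\xi),\qquad t=c\big(R+2p(R+1)\big),$$
*whenever the program is admissible at $\xi$ and $|\lambda(\xi)|\le1$. The width of $F$ is at most $C'(D+\text{total size of }\mathcal I)$, where $C'$ depends only on the cardinality of $\mathcal I$.*

The program is never erased. It is moved back and forth between $y_1$ and $y_2$. A slow instruction is expensive because the whole program must first be moved off the coordinate it uses.

**Step 3: Writing a program for the target.**

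For the error $K^{-r}$ we can afford $\mathcal O(K^d)$ instructions, of which only boundedly many may be slow. The following formula meets both limits. Let $\alpha=(\sqrt5-1)/2$, and let $\{\cdot\}$ denote the fractional part. A *grid function* is a function that is affine between consecutive integers and takes integer values at integers.

**Proposition 3.3.** *Given $d,r\in\mathbb N^+$, there is $C$ such that the following holds for every power of two $K\ge C$. Set $N=(4K)^d$ and $H=K^rN$. There exist $Z\in[K/C,K^C]$ and at most $C$ functions*
$$h_\mu(X)=K^rX_d+\epsilon_\mu+\sum_{i<d}\phi_{\mu,i}(X_i),\qquad X\in[0,K]^d,$$
*where $\epsilon_\mu\in\{0,1\}$, the $\phi_{\mu,i}$ are grid functions, and $|h_\mu|,|\phi_{\mu,i}|\le H$, with the following property. If $f\in C^r(\mathbb R^d)$ vanishes outside $[0,1]^d$ and its derivatives of orders $0,\dots,r$ are bounded by $1$, then there are integers $|c_{\mu,j}|\le C$ such that*
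$$\Big|f(x)-Z\sum_\mu\sum_{0\le j\le CN}c_{\mu,j}\,\sigma\Big(\frac{h_\mu(Kx)}{H}-\{j\alpha\}\Big)^{rd}\Big|\le CK^{-r}\qquad\text{on }[0,1]^d.\tag{1}$$

The knots $\{j\alpha\}$ have spacing of order $1/N$, yet each is reached from the previous one by at most two fixed translations. Together with the bounded integer coefficients, this removes the logarithmic factors.

## 4 Conclusion

One autonomous shallow ReLU field attains the optimal uniform rate on every class $\mathcal F^r$. It has optimal order of width and, for $d\ge4$, the least possible state dimension.

Three questions remain open. We do not know whether the optimal rate is attainable in dimension $d+1$ for $d=2,3$. We do not know whether a fixed planar ReLU field can be universal for $d=1$; dimension three suffices by Theorem 1.3. Nor do we know whether the coefficient bound in Theorem 1.4 can be dropped.

The results concern exact flows. The number $\theta$ carries order $T$ digits, which the entropy of $\mathcal F^r$ makes unavoidable. Nothing is claimed about training or robustness to rounding.

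## A Proofs of Theorems 1.1, 1.3 and 1.4

Unless stated otherwise, $C$ depends only on $d$ and $r$ and may change from line to line.

### A.1 Proof of Theorem 1.1 with Propositions 3.2 and 3.3

Set $D=\max\{d,4\}$, $u=y_3$ and $v=y_4$. For $i\ne3,4$, let $\mathrm{rot}_i$ be the rotation $(y_i,u)\mapsto(-u,y_i)$. Let $\mathcal I$ consist of the following instructions and their inverses.

- **(a)** $v\mathrel{+}=u$, $\ v\mathrel{+}=\sigma(u)$, $\ v\mathrel{+}=u^2$, $\ \lambda\mathrel{+}=v$, and the same four with $u$ and $v$ interchanged.
- **(b)** $v\mathrel{+}=1$, $\ v\mathrel{+}=\alpha$, the identity, and $\Delta:(u,v)\mapsto(u/2,2v)$.
- **(c)** $\mathrm{rot}_1$, $\mathrm{rot}_2$ and, if $D\ge5$, $\mathrm{rot}_D\circ\dots\circ\mathrm{rot}_5$.

Only $\mathrm{rot}_1^{\pm1}$ and $\mathrm{rot}_2^{\pm1}$ are slow, and the others are fast. The last instruction permutes $u,y_5,\dots,y_D$ cyclically up to signs. So at most $D$ instructions from (c) bring any coordinate other than $v$ to the position $u$, up to sign.

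The cardinality of $\mathcal I$ is bounded by an absolute constant, and its total size by an absolute constant times $D$. Proposition 3.2 therefore gives a field $F$ of width at most $C_0d$. It remains to write the programs.

Every $f\in\mathcal F^r$ has a $C^r$ extension supported in $[-1,2]^d$ with norm at most $C$, by the usual reflection and cutoff. Affine changes of the variable and of the values can be absorbed in $\mathcal L_1,\mathcal L_2$. So we may assume that $f$ is as in Proposition 3.3. Let $K$ be a large power of two, and take $N,H,Z,h_\mu,c_{\mu,j}$ from that proposition. Put $m=\log_2H$ and $\delta=H^{-2}$. Note that $H\ge4K^2$.

**Step 1: Truncated powers.**

Consider programs made of the instructions (a) and their inverses that leave $y$ unchanged overall. Let $\mathcal M$ be the set of functions $q(u,v)$ such that one of these programs adds a positive integer multiple of $q$ to $\lambda$. Then $\mathcal M$ is a vector space over $\mathbb Q$ containing $u$ and $v$. By conjugation of programs, it is closed under composition with the shears in (a).

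If $q\in\mathcal M$ is a polynomial and $\phi(u)\in\{u,\sigma(u),u^2\}$, then $q(u,v+j\phi(u))\in\mathcal M$ for all $j\in\mathbb N$. This expression is a polynomial in $j$, so each of its coefficients lies in $\mathcal M$ by Lagrange interpolation. The same holds with $u,v$ interchanged.

Thus $v^k\in\mathcal M$ implies $u^2v^{k-1}\in\mathcal M$, and substituting $u+jv$ for $u$ then gives $v^{k+1}\in\mathcal M$. Hence $v^k$ and, by symmetry, $u^k$ belong to $\mathcal M$ for all $k\ge1$. Substituting $u+j\sigma(v)$ in $u^{rd}$ gives $\sigma(v)^{rd}\in\mathcal M$.

The instructions used are continuous and fix $(u,v)=(0,0)$, so this program is admissible at points of $Q$ with $(u,v)$ near $0$. Conjugating by a power of $\Delta$, we obtain a program of length $C$ that performs
$$\lambda\mathrel{+}=\kappa\,\sigma(v)^{rd}\tag{2}$$
and is admissible at points of $Q$ with $|v|\le2$ and $|u|\le1/C$. Here $\kappa>0$ depends only on $rd$.

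**Step 2: Small shears and translations.**

Suppose that $|u|,|v|\le5/H$, and let $\phi(u)\in\{u,\sigma(u)\}$. For $0\le k\le m$, applying $\Delta^k$, then $v\mathrel{+}=\phi(u)$, then $\Delta^{-k}$ performs $v\mathrel{+}=4^{-k}\phi(u)$. By expansion in base $4$, at most $Cm^2$ instructions perform
$$v\mathrel{+}=a\,\phi(u),\qquad\text{for any }a\in\delta\mathbb Z\cap[-1,1].\tag{3}$$
This is admissible, because the partial results satisfy $|v|\le10/H$ and are magnified by at most $2^m=H$. The same holds with $u,v$ interchanged.

Similarly, $\Delta^m$, $v\mathrel{+}=\pm1$, $\Delta^{-m}$ performs $v\mathrel{+}=\pm1/H$. If $|u|,|v|\le1/H$, the sequence
$$u\mathrel{-}=v/H,\qquad v\mathrel{+}=\pm1/H,\qquad u\mathrel{+}=v/H,\qquad v\mathrel{-}=\pm1/H$$
is therefore admissible, has length at most $Cm^2$, and performs
$$u\mathrel{+}=\pm\delta.\tag{4}$$

**Step 3: The program.**

Let $X=Kx$. Define $\xi(x)$ by setting $v=\delta^2K^rX_d$ and filling the other $D-1$ coordinates with $\delta X_1,\dots,\delta X_{d-1}$ and zeros. For each $\mu$, do the following.

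*(i) Change $v$ to $\delta^2h_\mu(X)$.* If $\epsilon_\mu=1$, add $\delta^2$ to $v$ by the sequence $v\mathrel{-}=\delta u$, $\ u\mathrel{+}=\delta$, $\ v\mathrel{+}=\delta u$, $\ u\mathrel{-}=\delta$.

Next, for each $i<d$, use (c) to make $u=\delta\zeta$ with $\zeta=\pm X_i$. Since $\phi_{\mu,i}$ is a grid function bounded by $H$, taking second differences gives integers $|n_j|\le4H$ with
$$\phi_{\mu,i}(X_i)=\sum_{j=-K-1}^{K-1}n_j\,\sigma(\zeta-j).$$
Using (4), move $u$ through the values $\delta(\zeta-j)$. At each of them apply $v\mathrel{+}=\delta n_j\sigma(u)$, which is an instance of (3). Then restore $u$ and undo the instructions (c).

Between these operations, $|u|\le(2K+1)\delta\le1/H$ and $|v|\le CK^2H\delta^2\le1/H$ for large $K$. So they are admissible. Their total length is at most $Cm^2(1+(d-1)K)\le CN$.

*(ii) Apply $\Delta^{3m}$.* Now $v=h_\mu(X)/H\in[-1,1]$ and $|u|\le1/H$.

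*(iii) Visit the knots.* Move $v$ through the values $h_\mu(X)/H-\{j\alpha\}$, $0\le j\le CN$. Each is reached from the previous one by subtracting $\alpha$ and possibly adding $1$. At the $j$-th value, apply (2) or its inverse $|c_{\mu,j}|$ times, according to the sign of $c_{\mu,j}$.

*(iv) Restore $y=\xi(x)$* by reversing the translations in (iii), then (ii), then (i).

**Step 4: The estimate.**

The program is admissible at $\xi(x)$ for all $x\in[0,1]^d$. After padding with identities, its length $R\le CN$ and its number $p\le C$ of slow instructions are independent of $f$. Its output $\lambda$ is $\kappa$ times the double sum in (1). Hence
$$|f(x)-(Z/\kappa)\lambda|\le CK^{-r},$$
and $|\lambda|\le C/Z\le1$ for large $K$.

Take $\mathcal L_1(x)=(B^{-R-1}\xi_1,B^{-1}\xi_2,\xi_3,\dots,\xi_D,0)$ with $\xi=\xi(x)$, and $\mathcal L_2(z)=-(Z/\kappa)z_{D+1}$. By Proposition 3.2, the error is at most $CK^{-r}$ at a time $t\le C_1K^d$, where $C_1=C_1(d,r)$. Only $\theta$ depends on $f$.

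Given $T$, let $K$ be the largest power of two with $C_1K^d\le T$. If there is none, or if $K$ is too small for the argument above, then $T\le C$ and the zero function suffices. The coefficient bound follows from $Z\le K^C$. ∎

### A.2 Proof of Theorem 1.3 with Proposition 3.2

For $d\ge4$, use Corollary 1.2. For $d\in\{2,3\}$, set $D=d$ and take the instructions
$$y_1\mathrel{+}=\pm1,\qquad y_1\mathrel{+}=\pm\alpha,\qquad \lambda\mathrel{+}=\pm\sigma(y_1),\qquad y_1\mathrel{+}=\pm B^{R+1}y_i\quad(2\le i\le d).$$
Remark C.2 shows that Proposition 3.2 holds for this set, with one field $F$ that is independent of the program length $R$.

Write $x=(x_1,x')$. The closed span of the functions $\sigma(x_1+a\cdot x'-b)$, with $a\in[0,1]^{d-1}$ and $b\in[-1,3]$, contains every $(x_1+a\cdot x')^k$. Expanding in $a$ shows that it contains all monomials, so it equals $C([0,1]^d)$. It therefore suffices to approximate
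$$\widetilde f(x)=\sum_jc_j\,\sigma(x_1+a_j\cdot x'-b_j),$$
where the finitely many $c_j$ and the entries of the $a_j$ are rational with a common denominator $M$.

Choose $\varepsilon\in(0,1/10]$ with $4\varepsilon M\sum_j|c_j|\le1$. After an arbitrarily small change of the $b_j$, we have $\varepsilon b_j\in\mathbb Z+\alpha\mathbb Z$. For each $j$, the program does the following.

1. For each $i\ge2$, it applies $y_1\mathrel{+}=B^{R+1}y_i$ exactly $Ma_{j,i}$ times.
2. It subtracts $\varepsilon b_j$ from $y_1$ in steps $\pm1,\pm\alpha$. The partial sums stay in $[-1,1]$ if we step towards $0$ whenever possible.
3. It applies $\lambda\mathrel{+}=\pm\sigma(y_1)$ exactly $M|c_j|$ times, with the sign of $c_j$.
4. It undoes 2 and 1.

These counts determine $R$. The program is admissible at $\xi=\varepsilon(x_1,B^{-R-1}x'/M)$, and its output is $\varepsilon M\widetilde f(x)\in[-1,1]$. Hence $\widetilde f$ agrees on $[0,1]^d$ with an element of $\mathcal H(F)$. ∎

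### A.3 Proof of Theorem 1.4

**Part 1.** The target is $0$ on the boundary of the cube and $1$ at its centre. So it suffices to show that $\phi=\mathcal L_2\circ\Phi_F^t\circ\mathcal L_1$ attains its maximum over the cube on the boundary. Let $M$ be the linear part of $\mathcal L_1$.

Suppose $n\le d$. If $M$ has a nontrivial kernel, then $\phi$ is constant along a direction. Otherwise $\Phi_F^t\circ\mathcal L_1$ is a homeomorphism of $\mathbb R^d$, so $\phi$ is constant or is an open map. The claim follows in each case.

Suppose the first hidden layer has fewer than $d$ neurons. Its weight matrix annihilates $Mw$ for some $w\ne0$. Then $F$ is invariant under translations along $Mw$, and its flow commutes with them. So $\phi$ is affine on every line parallel to $w$, and the claim follows again.

**Part 2.** Here constants may depend on all the fixed quantities. Let $\vartheta\in\mathbb R^W$ list $t$ and all coefficients; the number $W$ is fixed.

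Since $|F(0)|\le e^{CT}$ and $F$ is $1$-Lipschitz, all trajectories in question stay in a ball of radius $e^{CT}$. On this ball, $|F_\vartheta-F_{\vartheta'}|\le e^{CT}|\vartheta-\vartheta'|$. Gronwall's inequality gives
$$\|\phi_\vartheta-\phi_{\vartheta'}\|_\infty\le e^{CT}|\vartheta-\vartheta'|$$
for any two allowed parameter vectors. Thus, for $\varepsilon\le1$, an $\varepsilon$-separated subset of $\mathcal A_T$ has at most $(e^{CT}/\varepsilon)^W$ elements.

Signed sums of $K^d$ disjoint smooth bumps give $2^{K^d}$ elements of $\mathcal F^r$ at mutual distance at least $3\varepsilon$, where $\varepsilon=K^{-r}/C$. If each lies within $\varepsilon$ of an element of $\mathcal A_T$, then $K^d\le C(T+\log K)$. This fails for $K=\lceil C_2T^{1/d}\rceil$ when $C_2$ is large enough. ∎

## B Proof of Proposition 3.1

In this appendix, the constants in $\mathcal O(\cdot)$ are absolute.

**Step 1: Factoring shears into moves.**

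Call a CPL function *balanced* if it has compact support and integral zero. Every CPL function agrees on any given compact interval with a balanced one having $\mathcal O(1)$ more pieces. For balanced $\rho$ and $w\in\{0,1\}$, define
$$I_w\rho(u)=w\rho(u)+2\int_0^1\rho\big(u-\tfrac{t^2}2\big)\,dt+2\int_{-\infty}^{u-1/2}\rho(t)\,dt.\tag{5}$$
A *move* is a map $y_j\mathrel{+}=I_w\rho(y_i)$ with $i\neq j$.

On any given compact set, every shear is a composition of $\mathcal O(1)$ moves. For CPL profiles, this follows from $I_1\rho+I_0(-\rho)=\rho$. If $\rho(t)=at$ on a sufficiently long interval, then $I_0\rho(u)-au^2$ is affine on the range in question, so we also obtain $y_j\mathrel{+}=ay_l^2$. Finally, for a profile $\pm\rho(y_i)^2$, choose $l\notin\{i,j\}$ and use
$$\rho(y_i)^2=\tfrac12\big(y_l+\rho(y_i)\big)^2+\tfrac12\big(y_l-\rho(y_i)\big)^2-y_l^2,$$
changing $y_l$ temporarily by CPL shears.

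Let $\Theta=\mathrm{diag}(1,-1,\dots,-1)$. We obtain moves $y_{j_k}\mathrel{+}=I_{w_k}\rho_k(y_{i_k})$, $k=1,\dots,m$, and an index $m_1$ such that:

- the moves $1,\dots,m_1$, in this order, realize $\widetilde P$ on $U$;
- the moves $m_1+1,\dots,m$, in this order, realize $\Theta P\widetilde P^{-1}\Theta$ on $\Theta\widetilde P(U)$.

The $\rho_k$ have $\mathcal O(|P|+|\widetilde P|)$ pieces in total. Choose $A\ge1$ so that all initial, intermediate and final points of these two compositions lie in $[-A,A]^D$, and
$$\operatorname{supp}\rho_k\subset[-A,A],\qquad\sup|\rho_k|\le A,\qquad\int|\rho_k|\le A\qquad\text{for all }k.$$

**Step 2: Defining the field.**

Set $Y=10A$ and $c_k=10Ak$. Define a $C^1$ bump $\gamma_k$ of height $c_k$ as follows. Its derivative rises linearly from $0$ to $1$ over a unit interval, equals $1$ over an interval of length $c_k-1$, and falls linearly to $0$ over a unit interval. The bump then stays at $c_k$ over an interval of length $w_k$ and descends symmetrically.

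Let $\gamma:\mathbb R\to\mathbb R^D$ be a sum of disjointly supported translates of the $\gamma_ke_{i_k}$, arranged from left to right in the order
$$1,2,\dots,m_1,\quad m,m-1,\dots,m_1+1 .$$
Choose $S>2$ with $\gamma(s)=0$ for $|s|\ge S-2$. Let $\beta$ be the odd function equal to $\sigma(s-S)-\sigma(s-S-1)$ for $s\ge0$. Put
$$V_1(y)=\sum_{k\le m_1}\rho_k(y_{i_k}-c_k)\,e_{j_k},\qquad V_2(y)=\sum_{k>m_1}\rho_k(y_{i_k}-c_k)\,e_{j_k}.$$
The system is
$$\begin{aligned}\dot y&=\gamma'(s)-\beta(s)e_1+V_1(y-Ye_1)-V_2(-y-Ye_1),\\ \dot s&=\sigma(y_1+1)-\sigma(y_1-1)-1 .\end{aligned}\tag{6}$$

The right-hand side is a sum of CPL functions of single coordinates, each constant near $-\infty$. It is therefore realized by one hidden layer with one neuron per breakpoint, which gives the stated width. No component depends on its own variable, so the divergence vanishes.

**Step 3: The straight part of the track.**

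Start at $s=-S$ with $\zeta:=y-Ye_1\in U$. As long as all $\zeta_i>-9A$ and $|s|\le S$, the system reduces to
$$\dot s=1,\qquad\dot\zeta=\gamma'(s)+V_1(\zeta).$$
Between bumps, a point $\zeta\in[-A,A]^D$ does not move.

Consider bump $k$. Put $i=i_k$, and suppose that it begins with $\zeta\in[-A,A]^D$ and $\zeta_i=u$. While the other coordinates stay in $(-9A,9A)$, only the terms $l$ of $V_1$ with $i_l=i$ can be nonzero. These do not change $\zeta_i$, so $\zeta_i$ equals $u$ plus the current height of the bump. Different terms act at disjoint times, and there are three cases.

- If $l>k$, the support of the term is never reached.
- If $l<k$, the support is crossed completely at unit speed, once upwards and once downwards. Each crossing has net effect $\int\rho_l=0$ and causes a temporary displacement of at most $A$.
- If $l=k$, which occurs only for $k\le m_1$, then $\zeta_{j_k}$ changes by exactly $I_{w_k}\rho_k(u)$. The three terms in (5) come from the plateau, the two parabolic arcs next to it, and the two stretches of unit speed. The temporary displacement is at most $5A$.

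So the other coordinates stay in $[-6A,6A]$, which justifies the reductions made. By induction, the trajectory reaches $s=S$ after time $2S$, with $\zeta$ replaced by $\widetilde P(\zeta)$.

**Step 4: The turn.**

Start from $(Ye_1+z,S)$ with $z\in[-A,A]^D$, and put $a=Y+z_1$. While $s\ge S$ and $|y_1|\le a$, the terms $\gamma',V_1,V_2$ vanish, so only $y_1$ and $s$ move.

After time $1$ we have $(y_1,s)=(a-\frac12,S+1)$. Then $\dot y_1=-1$. Since $\dot s$ is an odd function of $y_1$ with the sign of $y_1$, the coordinate $s$ returns to $S+1$ exactly when $y_1=-(a-\frac12)$. One unit of time later, $(y_1,s)=(-a,S)$. The turn thus takes time $2a+1$ and ends at the point $-(Ye_1+\Theta z,\,-S)$.

**Step 5: Closing the lap.**

The substitution $(y,s)\mapsto(-y,-s)$ turns (6) into a system of the same form, with $V_1,V_2$ interchanged and $\gamma(s)$ replaced by $\gamma(-s)$. The bumps are symmetric and now come in the order $m_1+1,\dots,m,m_1,\dots,1$. Steps 3 and 4 therefore apply again, now executing the moves $m_1+1,\dots,m$.

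For an initial point $\zeta\in U$, the second straight takes $\Theta\widetilde P(\zeta)$ to $\Theta P(\zeta)$. The second turn ends, in the original coordinates, at $(Ye_1+P(\zeta),-S)$. The whole lap takes time
$$4S+4Y+2+2[\widetilde P(\zeta)]_1+2[P(\zeta)]_1 .$$
On $(Ye_1+[-A,A]^D)\times[-S,-S+2]$, the field equals $(0,1)$. Moving the origin to $(Ye_1,-S+1)$ gives both assertions, with $c=4S+4Y+2$. ∎

## C Proof of Proposition 3.2

The following lemma combines several maps into one.

**Lemma C.1.** *Let $U_1,\dots,U_m\subset\mathbb R^D$ be compact, and let $g_1,\dots,g_m\in\mathcal G_D$. Suppose that the first coordinates of the $U_k$ lie in pairwise disjoint compact intervals, and that so do the second coordinates of the $g_k(U_k)$. Then some $g\in\mathcal G_D$ equals $g_k$ on $U_k$ for every $k$, and $|g|=\mathcal O(mD+\sum_k|g_k|)$ with an absolute constant.*

### C.1 Proof of Proposition 3.2 with Lemma C.1

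**Step 1: A reversible machine.**

Use the alphabet $\mathcal I\cup\{*,\#\}$. For a large $B$, choose maps $\pi_b(t)=t/B+t_b$, one for each symbol $b$, that send $[-10,10]$ to pairwise disjoint subintervals of itself, with $t_\#=0$. For a word, put $\pi_{b_1\cdots b_k}=\pi_{b_1}\circ\dots\circ\pi_{b_k}$. To *push* $b$ on a coordinate is to apply $\pi_b$ to it. To *pop* $b$ is to apply $\pi_b^{-1}$.

The states are $\mathsf{run}$ and, for each slow $a$, two states $a^+$ and $a^-$. In the states $\mathsf{run}$ and $a^+$, the *source* is $y_1$ and the *target* is $y_2$. In $a^-$, these roles are exchanged.

A rule pops a symbol from the source of the old state, possibly executes an instruction, and pushes a symbol on the target of the new state. The rules are listed below, where $a$ ranges over the slow instructions.

| Rule | Old state | Pop | Execute | New state | Push |
|---|---|---|---|---|---|
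| 1 | $\mathsf{run}$ | fast $b$ | $b$ | $\mathsf{run}$ | $b$ |
| 2 | $\mathsf{run}$ | $a$ | nothing | $a^+$ | $*$ |
| 3 | $a^+$ | $b\in\mathcal I$ | nothing | $a^+$ | $b$ |
| 4 | $a^+$ | $\#$ | $a$, if it avoids $y_2$ | $a^-$ | $\#$ |
| 5 | $a^-$ | $b\ne\#$ | nothing | $a^-$ | $b$ |
| 6 | $a^-$ | $\#$ | $a$, if it avoids $y_1$ | $a^+$ | $\#$ |
| 7 | $a^+$ | $*$ | nothing | $\mathsf{run}$ | $a$ |

No two rules share the pair (old state, popped symbol). No two share the pair (new state, pushed symbol).

The *domain* of a rule is the compact set of those $y$ for which the point lies in $Q$ both after the pop and after the execution. The action of a rule on $y$ belongs to $\mathcal G_D$. Indeed, it is a coordinatewise affine conjugate of the executed map, followed by an affine map of $(y_1,y_2)$ of determinant $1$.

**Step 2: Realizing one rule per lap.**

Number the states $q=0,1,\dots$, with $\mathsf{run}=0$. Represent the point $y$ in state $q$ by
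$$\chi_q(y)=O_qy+30q(e_1+e_2).$$
Here $O_q$ is the identity if the source of $q$ is $y_1$, and is the rotation $(y_1,y_2)\mapsto(y_2,-y_1)$ otherwise. So the first coordinate of $\chi_q(y)$ records the source, and the second records the target.

In this representation, the rules become maps $g_k\in\mathcal G_D$ on compact sets $U_k$. The first coordinate of $U_k$ lies in an interval determined by the old state and the popped symbol. The second coordinate of $g_k(U_k)$ lies in an interval determined by the new state and the pushed symbol. By Step 1, both families of intervals are pairwise disjoint. Lemma C.1 gives $P\in\mathcal G_D$ equal to $g_k$ on each $U_k$.

The increment of $\lambda$ in a rule never depends on the source of the new state. It can therefore be written as $\rho_k(z_{i_k})$, where $z$ is the image under $g_k$, $i_k\ne1$, and $\rho_k$ is CPL and possibly zero. The map
$$E_k(z)=\big(-z_1+\tfrac12\rho_k(z_{i_k}),\ -z_2,\ z_3,\dots,z_D\big)$$
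lies in $\mathcal G_D$, and the second coordinates of the sets $E_kg_k(U_k)$ still lie in disjoint intervals. Lemma C.1 gives $\widetilde P$ equal to $E_kg_k$ on each $U_k$. On $U_k$, the quantity $2[\widetilde P]_1+2[P]_1$ is exactly the increment of $\lambda$.

Apply Proposition 3.1 with $U=\bigcup_kU_k$. The field obtained has the stated width. Each lap applies one rule and lasts for time $c$ plus that rule's increment of $\lambda$.

**Step 3: Following a program.**

Let $a_1\cdots a_R$ be admissible at $\xi$, and let $\xi^k$ be its value of $y$ after $k$ instructions. We claim that the machine passes in turn through the configurations
$$\text{state }\mathsf{run},\qquad y=\big(\pi_{a_{k+1}\cdots a_R\#}(\xi^k_1),\ \pi_{a_k\cdots a_1\#}(\xi^k_2),\ \xi^k_3,\dots,\xi^k_D\big)\tag{7}$$
for $k=0,\dots,R$, and accumulates the same increments of $\lambda$ as the program. For $k=0$, this is the initial point in the proposition, with $\theta=\pi_{a_1\cdots a_R\#}(0)$.

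If $a_{k+1}$ is fast, rule 1 leads from $k$ to $k+1$ in one lap. If $a=a_{k+1}$ is slow, the machine proceeds as follows.

1. Rule 2 replaces $a$ by $*$, and rule 3 moves the remaining $R-k-1$ symbols to $y_2$.
2. Rule 4 is applied. After its pop, every coordinate except $y_2$ equals the corresponding coordinate of the program's current point. So $a$ is executed correctly if it avoids $y_2$.
3. Rule 5 moves all $R$ symbols back to $y_1$.
4. Rule 6 is applied. After its pop, the same holds for every coordinate except $y_1$. So $a$ is executed correctly if it avoids $y_1$.
5. Rule 3 moves $k$ symbols to $y_2$, and rule 7 replaces $*$ by $a$.

This leads to (7) for $k+1$ in $2R+3$ laps. Admissibility guarantees that each rule is applied within its domain.

The total number of laps is $R+2p(R+1)$. So at time $t+\lambda(\xi)$ the trajectory is at a point $(y^*,0)$ with $y^*\in P(U)$. Since $|\lambda(\xi)|\le1$, the last assertion of Proposition 3.1 shows that at time $t$ it is at $(y^*,-\lambda(\xi))$. Dividing $F$ by its Lipschitz constant changes only the constant $c$ in this conclusion. ∎

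**Remark C.2.** The proof also allows a slow symbol $a$ for which rule 4 executes nothing and rule 6 executes $y_1\mathrel{+}=\pm y_i$, where $i\ge2$. Steps 1 and 2 are unchanged. At the moment of execution, $y_i=\xi_i^k$ and $y_1=\pi_\omega(\xi^k_1)$ for a word $\omega$ of length $R+1$. Since
$$\pi_\omega(\xi_1^k)\pm\xi_i^k=\pi_\omega\big(\xi_1^k\pm B^{R+1}\xi_i^k\big),$$
Step 3 remains valid if this symbol is read in the program as the instruction $y_1\mathrel{+}=\pm B^{R+1}y_i$. The field does not depend on $R$.

### C.2 Proof of Lemma C.1

Let $M$ be large, and let $\mathbf 1=(1,\dots,1)$. Using $D-1$ shears that read $y_1$, add $kM$ to each of $y_2,\dots,y_D$ on $U_k$, for all $k$ at once. For large $M$ the second coordinates are now in disjoint intervals, so one more shear adds $kM$ to $y_1$. This gives $h\in\mathcal G_D$ of size $\mathcal O(mD)$ that translates each $U_k$ by $kM\mathbf 1$. In the same way, some $h'$ translates each $g_k(U_k)$ by $kM\mathbf 1$.

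Factor $g_k$ into shears. Replace each function $\rho$ in this factorization by a compactly supported CPL function that agrees with it on the range encountered from $U_k$. This does not depend on $M$ and adds $\mathcal O(1)$ pieces per shear. Conjugate the resulting map by the translation $kM\mathbf 1$, and call the result $\widehat g_k$.

Then $\widehat g_k(y+kM\mathbf 1)=g_k(y)+kM\mathbf 1$ for $y\in U_k$. For large $M$ and $l\ne k$, every shear in $\widehat g_k$ fixes $(U_l\cup g_l(U_l))+lM\mathbf 1$ pointwise. Hence $g=(h')^{-1}\circ\widehat g_m\circ\dots\circ\widehat g_1\circ h$ has the required properties. ∎

## D Proof of Proposition 3.3

We use a lemma on splines with integer coefficients. In it, $\sigma(t)^0$ means the indicator of $t>0$.

**Lemma D.1.** *Let $\Gamma\in C^r(\mathbb R)$ vanish on $(-\infty,0]$ and satisfy $|\Gamma^{(r)}|\le1$. Let $N\in\mathbb N^+$ and $t_j=N\{j\alpha\}$. There are integers $|c_j|\le C_r$ such that*
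$$\psi(t)=\sum_{0\le j\le C_rN}c_j\,\frac{\sigma(t-t_j)^{r-1}}{(r-1)!}$$
*satisfies $|\psi-\Gamma|\le C_r$ on $(-\infty,N]$.*

### D.1 Proof of Proposition 3.3 with Lemma D.1

Here the constants in $\mathcal O(\cdot)$ depend only on $d$ and $r$. Put $G(X)=K^rf(X/K)$. Its derivatives of order $r$ are bounded by $1$, and its first derivatives by $K^{r-1}$. We approximate $G$ on $[0,K]^d$ with error $\mathcal O(1)$.

**Step 1: Interpolating in the first $d-1$ variables.**

Let $\Lambda(t)=\sigma(1-|t|)$. For $0\le\nu<r$, let
$$\ell_\nu(t)=\prod_{0\le j<r,\ j\ne\nu}\frac{t-j}{\nu-j}.$$
Tensor-product Lagrange interpolation reproduces the Taylor polynomial of degree $r-1$ in $X_1,\dots,X_{d-1}$. Also, the integer translates of $\Lambda$ form a partition of unity. Hence
$$G(X)=\sum_{\nu}\sum_{\beta}G(\beta+\nu,X_d)\prod_{i<d}\Lambda(X_i-\beta_i)\,\ell_{\nu_i}(X_i-\beta_i)+\mathcal O(1),\tag{8}$$
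where $\nu\in\{0,\dots,r-1\}^{d-1}$ and $\beta\in\{0,\dots,K\}^{d-1}$.

Group the terms according to $\nu$ and the residue $q\in\{0,1,2\}^{d-1}$ of $\beta$ modulo $3$. There are $(3r)^{d-1}$ groups. It suffices to approximate the sum $G_{q,\nu}$ of each group with error $\mathcal O(1)$.

**Step 2: Reducing a group to one variable.**

For $a\in\{0,1,2\}$, put $\Lambda_a=\sum_{j\equiv a\,(\mathrm{mod}\,3)}\Lambda(\cdot-j)$. Let $J_a$ equal $j$ on $[j-1,j+1]$ for each $j\equiv a\pmod 3$, and be affine on the gaps. Both are grid functions, and $|J_a(t)-t|\le1$.

Let $b_1,\dots,b_k$, where $k=r(d-1)+1$, be the functions
$$1,\qquad\Lambda_{q_i}(X_i)\quad(i<d),\qquad X_i-J_{q_i}(X_i)-j\quad(i<d,\ 0\le j<r,\ j\ne\nu_i).$$
Apart from the constant, each is a grid function of one of $X_1,\dots,X_{d-1}$. All are bounded by $r$. Define
$$h(X)=X_d+\sum_{i<d}(4K)^iJ_{q_i}(X_i),\qquad\Gamma(t)=a_\nu\sum_\beta G\Big(\beta+\nu,\ t-\sum_{i<d}(4K)^i\beta_i\Big),$$
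where $a_\nu=\prod_{i<d}\prod_{j\ne\nu_i}(\nu_i-j)^{-1}\in[-1,1]$. On $[0,K]^d$ we have
$$|h|\le\tfrac43(K+1)(4K)^{d-1}\le\tfrac23N.$$

The summands of $\Gamma$ are supported in intervals of length $K$ that start at distinct nonnegative multiples of $4K$. So $\Gamma$ satisfies the hypotheses of Lemma D.1, and $|\Gamma'|\le K^{r-1}$. We claim that
$$G_{q,\nu}=b_1\cdots b_k\,\Gamma(h)\qquad\text{on }[0,K]^d.\tag{9}$$
If some $\Lambda_{q_i}(X_i)$ is zero, both sides vanish. Otherwise exactly one $\beta\equiv q$ contributes to (8). For this $\beta$ we have $J_{q_i}(X_i)=\beta_i$ and $\Gamma(h)=a_\nu G(\beta+\nu,X_d)$, which gives (9).

**Step 3: Producing the product by finite differences.**

Take $\psi$ from Lemma D.1. Since $k+r-1=rd$, the function
$$\Psi(t)=\sum_jc_j\frac{\sigma(t-t_j)^{rd}}{(rd)!}$$
is a $k$-fold antiderivative of $\psi$. With $\eta=K^{-r}$,
$$\sum_{E\subset\{1,\dots,k\}}(-1)^{k-|E|}\,\Psi\Big(h+\eta\sum_{l\in E}b_l\Big)=\eta^k\,b_1\cdots b_k\int_{[0,1]^k}\psi\Big(h+\eta\sum_l\vartheta_lb_l\Big)\,d\vartheta .$$
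For large $K$, all the arguments lie in $[-N,N]$. So the integrand differs from $\Gamma(h)$ by at most $C_r+K^{r-1}\eta kr=\mathcal O(1)$. By (9), $\eta^{-k}$ times the left-hand side equals $G_{q,\nu}+\mathcal O(1)$.

For $\mu=(q,\nu,E)$, set $h_\mu=K^rh+\sum_{l\in E}b_l$. These functions are independent of $f$, and for large $K$ they have the required form and bounds. Moreover,
$$\Psi(\eta h_\mu)=\frac{N^{rd}}{(rd)!}\sum_jc_j\,\sigma\Big(\frac{h_\mu}H-\{j\alpha\}\Big)^{rd}.$$
Summing over the groups and dividing by $K^r$ gives (1), with $c_{\mu,j}=(-1)^{k-|E|}c_j$ and $Z=K^{r(k-1)}N^{rd}/(rd)!$. ∎

### D.2 Proof of Lemma D.1

Choose consecutive Fibonacci numbers $p<q$ with $20rN\le q\le40rN$. They are coprime and satisfy $|\alpha-p/q|<q^{-2}$. So each $l/q$ with $0<l<q$ is within $1/q$ of some $\{j\alpha\}$ with $j<q$. It follows that every open subinterval of $[0,N]$ of length $1/(2r)$ contains a knot $t_j$ with $j<q$.

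In each interval $(i,i+1)$, $0\le i<N$, select $r$ such knots at mutual distance at least $1/(2r)$. Give all other knots the coefficient zero.

For a function $e$, write $\mathbf e(t)=(e(t),e'(t),\dots,e^{(r-1)}(t))$. We choose the coefficients from left to right so that $e=\Gamma-\psi$ satisfies
$$\|\mathbf e(i)\|_\infty\le r/2\qquad\text{for }i=0,\dots,N.$$
This holds for $i=0$, since $\mathbf e(0)=0$. Suppose it holds for $i$. Before the knots in $(i,i+1)$ are used, Taylor's formula gives $\|\mathbf e(i+1)\|_\infty\le C_r$.

A knot $t_j\in(i,i+1)$ with coefficient $c_j$ subtracts $c_jw_j$ from $\mathbf e(i+1)$, where
$$w_j=\Big(\frac{(i+1-t_j)^{r-1-l}}{(r-1-l)!}\Big)_{l=0}^{r-1}\in[0,1]^r .$$
The $r$ vectors $w_j$ form a rescaled Vandermonde matrix with separated nodes, so its inverse has norm at most $C_r$. Hence real coefficients bounded by $C_r$ make $\mathbf e(i+1)=0$. Rounding them to the nearest integers leaves $\|\mathbf e(i+1)\|_\infty\le r/2$, which completes the induction.

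Taylor's formula at $i$ and the bound on the new coefficients give $|e|\le C_r$ on $[i,i+1]$. On $(-\infty,0]$ we have $e=0$. ∎
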